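# Self-triggered hand-offs in leader-node particle filters: an $N^{-1/4}$ law and a loss of track

Claude

*Autonomous unpublished manuscript*

***Abstract*—A leader node particle filter moves to a new sensor when its own estimate moves, and it is compressed to $N$ particles on the way. Existing error bounds treat the frequency of these hand-offs as given. We ask what frequency the filter itself produces, since each compression perturbs the estimate that triggers the next one. When the leader is reviewed often, the number of hand-offs is of order $\sqrt N$ and is governed by the local time of the exact estimate on the cell boundary. The weak sense error is then of order $N^{-1/4}$ instead of $N^{-1/2}$. We prove $\mathbb L_p$ bounds that are uniform in the review period, together with a matching limit law, and we quantify the benefit of hysteresis. We also show that recentring the transmitted particles, so that a hand-off leaves the position estimate unchanged, can destroy the track: for a Brownian target the estimate is confined to the cell of the first leader.**

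Keywords: Tracking, particle filtering, distributed estimation, local time.

## I. Introduction

A sensor network can save energy by running its particle filter at a single node close to the target [3]. When the estimated position enters the cell of another node, that node becomes the leader. Sending it the whole particle set is expensive, so only a subsample is transmitted.

This design contains a feedback loop. An estimate driven by noisy measurements crosses a cell boundary many times in quick succession. Each crossing causes a hand-off, and each hand-off displaces the estimate by a sampling error. A large displacement tends to carry the estimate clear of the boundary, whereas a small one leaves it ready to cross again. More accurate hand-offs are therefore more frequent. This paper determines the error that results.

### A. Related Work and Contributions

The propagation of hand-off errors was studied by Ihler, Fisher and Willsky [4]. Oreshkin and Coates [1] consider $N_1$ local particles, $N_2$ transmitted particles, and hand-offs that occur independently with probability $q$. They state a weak sense bound proportional to $N_1^{-1/2}+qN_2^{-1/2}$. Their later paper [2], which is the closest work, gives time-uniform bounds and allows the hand-off rule to depend on the filter. However, it takes a bound on the hand-off probability as a hypothesis, and its constant diverges as the time step shrinks.

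Del Moral, Doucet and Jasra [6] analyze resampling triggered by the particle weights. In their setting the resampling times converge to deterministic times and the usual rate is retained. Chopin *et al.* [7] study vanishing time steps with resampling at every step. To our knowledge, the feedback between compression and leader selection has not been analyzed.

We make three contributions.

1. We prove an $\mathbb L_p$ bound with no assumption on the hand-off frequency. Its hand-off term does not depend on the review period.
2. For two nodes, we identify the limiting number of hand-offs and the limiting law of the error. This shows that the exponent $1/4$ in the bound is sharp.
3. We show that matching the mean of the subsample, a standard variance reduction device [8], can make a consistent filter inconsistent.

Several ingredients come from other fields. Repeated hand-offs and hysteresis are familiar in cellular networks [9]. Accounting for boundary switches by local time is the idea behind the stop-loss start-gain paradox [10]. Mixed Gaussian limits with local time variance appear in [11], [12]. Trapping of a diffusion that is slowed at each visit to a point appears in [13]. The recursion that determines our limiting constant is the Lindley-type equation of [14]. We use the error decomposition of Del Moral [5] and, as in [15], the mild form of the Zakai equation.

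### B. Paper Organization

Section II fixes the model and notation. Section III defines the filters and states the results, which are proved in Section IV. Section V discusses their consequences and scope, and Section VI concludes.

## II. Analysis Framework and Terminology

To vary the review period while keeping the tracking problem fixed, we work in continuous time. The target $X$ is a homogeneous Markov process on $E$, with initial law $\eta_0$, generator $\mathcal A$ and semigroup $M_t$. The measurements are

$$Y_t=\int_0^t g(X_s)\,ds+B_t, \tag{1}$$

where $B$ is an independent vector Brownian motion. As in [1], the likelihood does not depend on the leader. There are finitely many nodes, and node $j$ has a *score* $u_j:E\to\mathbb R$ that measures its suitability as leader. We consider two classes of models.

* **(F)** $E$ is finite and $X$ is irreducible.
* **(D)** $E=\mathbb R^{d_x}$, and $X$ solves a stochastic differential equation with bounded Lipschitz coefficients. The law $\eta_0$ has all moments, $g\in C_b^2$, and each $u_j\in C^2$ has bounded first and second derivatives.

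By a *smooth* function we mean any function in case (F), and a member of $C_b^2$ in case (D). We write $\nu(h)=\int h\,d\nu$. The supremum norm is $\|\cdot\|$, the $\mathbb L_p$ norm is $\|\cdot\|_p$, and $\mathrm{Osc}_1(E)$ is the set of measurable functions with oscillation at most one.

Let $X'$ be an independent copy of the target process, started from $x$ at time $s$. The Feynman–Kac semigroups are

$$Q_{s,t}h(x)=\mathbb E'\Big\{h(X'_t)\exp\Big(\int_s^t g(X'_r)\cdot dY_r-\frac12\int_s^t|g(X'_r)|^2dr\Big)\Big\},\qquad \Phi_{s,t}(\nu)=\frac{\nu Q_{s,t}}{\nu Q_{s,t}1}.$$

Integration by parts defines these operators for every continuous path $Y$ [16, Ch. 5]. For bounded continuous $h$, the function $Q_{s,t}h(x)$ is then continuous in $(s,t,x)$ and bounded on bounded time intervals. The exact filter is $\eta_t=\Phi_{0,t}(\eta_0)$, and its unnormalized form is $\gamma_t=\eta_0Q_{0,t}$. Every flow $\nu_t=\Phi_{s,t}(\nu)$ satisfies the Kushner–Stratonovich equation [16]:

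$$d\nu_t(f)=\nu_t(\mathcal Af)\,dt+\mathrm{Cov}_{\nu_t}(f,g)\cdot\big(dY_t-\nu_t(g)\,dt\big). \tag{2}$$

Following [1], [5], put $G_{s,t}=Q_{s,t}1$ and $P_{s,t}h=Q_{s,t}h/G_{s,t}$, and define

$$r_{s,t}=\sup_{x,y}\frac{G_{s,t}(x)}{G_{s,t}(y)},\qquad \beta(P_{s,t})=\sup_{x,y}\|P_{s,t}(x,\cdot)-P_{s,t}(y,\cdot)\|_{\rm tv}.$$

Finally, $S^N(\nu)$ denotes the empirical measure of $N$ independent draws from $\nu$, and $S^\infty(\nu)=\nu$.

## III. Error Bounds for Self-Triggered Hand-Offs

### A. Particle Filter Descriptions

The leader $\ell_t$ is reviewed at times $\Delta,2\Delta,\dots$, where $1/\Delta$ is an integer. A margin $\delta\ge0$ provides hysteresis. We allow $N_1=\infty$, which isolates the hand-off error. Initially $\hat\eta_0=\eta_0$, and $\ell_0$ maximizes $\eta_0(u_j)$.

*Bootstrap Hand-Off Filter:* Between reviews, $\hat\eta$ evolves by $\Phi$. A hand-off occurs at the review time $t$ if

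$$\max_j\hat\eta_{t-}(u_j)>\hat\eta_{t-}(u_{\ell_{t-}})+\delta, \tag{3}$$

and a maximizing node then becomes the leader. The filter is updated by

$$\tilde\eta_t=\begin{cases}S^{N_2}(\hat\eta_{t-})&\text{if there is a hand-off,}\\ \hat\eta_{t-}&\text{otherwise,}\end{cases}\qquad\qquad \hat\eta_t=S^{N_1}(\tilde\eta_t). \tag{4}$$

This is the filter PF1 of [1], with the independent coin replaced by (3). For nodes at positions $s_j\in\mathbb R^{d_x}$, the scores

$$u_j(x)=2s_j\cdot x-|s_j|^2 \tag{5}$$

with $\delta=0$ select the node nearest to the estimated position.

*Recentred Hand-Off Filter:* This is the same algorithm, except that each sample in (4) is translated so that its mean equals the mean of the measure from which it was drawn.

For either filter, $\tau$ ranges over the hand-off times, and $K_t$ is their number in $[0,t]$. The *gain* of a hand-off is

$$\Gamma_\tau=\hat\eta_{\tau-}(u_{\ell_\tau}-u_{\ell_{\tau-}})>\delta .$$

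### B. Main Results

Theorem 1 bounds the error of the bootstrap hand-off filter in an arbitrary network.

**Theorem 1.** *Suppose that the scores are bounded, and let $a=\min_{i\ne j}\inf_x|u_i(x)-u_j(x)|$. For any $t>0$, $p\ge1$ and $h\in\mathrm{Osc}_1(E)$, the bootstrap hand-off filter satisfies*

$$\big\|[\hat\eta_t-\eta_t](h)\big\|_p\le C\left(\frac1{\sqrt{N_1\Delta}}+\frac1{\sqrt{N_2\delta+a\sqrt{N_2}}}\right)\Big(1+\sum_{i\in\mathbb N,\ 1\le i<t}\|r_{i,t}\beta(P_{i,t})\|_{2p}\Big),$$

*where $C$ depends only on $p$ and the model. In case (F), the last factor is bounded uniformly in $t$.*

In case (F), $a>0$ unless two nodes have equal scores at some state. The hand-off term is then at most of order $N_2^{-1/4}$, even without hysteresis.

For the limit law we take two nodes, labelled $\pm1$, and define

$$\varphi=u_1-u_{-1},\qquad z_t=\eta_t(\varphi),\qquad\sigma_t^2=\mathrm{Var}_{\eta_t}(\varphi),\qquad L_t=|z_t|-|z_0|-\int_0^t\mathrm{sgn}(z_s)\,dz_s .$$

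Thus $L$ is the local time of the exact estimate on the boundary between the nodes. We assume that the measurements are informative there.

* **(N)** Almost surely, $\mathrm{Cov}_{\eta_t}(\varphi,g)\ne0$ at every $t$ with $z_t=0$.

Let $\zeta$ be standard normal. For $b,c\ge0$, let $\mu(b,c)$ be the mean of the solution of

$$R\overset{\rm law}{=}\max(b,\ c\zeta-R),\qquad R\text{ independent of }\zeta. \tag{6}$$

Lemma 3 shows that this solution is unique.

**Theorem 2.** *Assume (N) and put $w=\delta+N_2^{-1/2}$. Let the parameters of the bootstrap hand-off filter vary so that, for some $\epsilon>0$ and $b\in[0,1]$,*

$$w\to0,\qquad \delta/w\to b,\qquad \Delta\le w^{2+\epsilon},\qquad \frac{N_1\Delta}{N_2w}\to\infty .$$

*Then the following hold for any $t>0$ and bounded continuous $h$.*

*(i) In probability, $\sup_{s\le t}|\hat\eta_s(\varphi)-z_s|\to0$ and*

$$wK_t\to\Lambda_t=\int_0^t\frac{dL_s}{2\mu\big(b,(1-b)\sigma_s\big)}.$$

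*(ii) In law, jointly with $Y$, we have $\sqrt{N_2w}\,[\hat\eta_t-\eta_t](h)\to\sqrt{V_t(h)}\,\zeta$, where $\zeta$ is independent of $Y$ and*

$$V_t(h)=\int_0^t\frac{\eta_s\big([Q_{s,t}(h-\eta_t(h))]^2\big)}{\eta_s(G_{s,t})^2}\,d\Lambda_s .$$

*Moreover, if $z$ hits zero with positive probability, then $\Pr\{V_t(h)>0\}>0$ for some $t$ and some continuous $h\in\mathrm{Osc}_1(E)$.*

Together the two theorems determine the best rate that holds for all review periods.

**Corollary 1.** *Consider case (F) with two nodes, $a>0$, $\delta=0$ and $N_1=\infty$. Assume (N), and that $z$ hits zero with positive probability. Then, for every $p\ge1$,*

$$\sup_{\Delta}\ \sup_{t}\ \sup_{h\in\mathrm{Osc}_1(E)}\big\|[\hat\eta_t-\eta_t](h)\big\|_p\asymp N_2^{-1/4}\qquad(N_2\to\infty).$$

These hypotheses hold, for example, for a chain on $\{-1,1\}$ with uniform prior and $g(x)=\varphi(x)=x$.

A recentred hand-off makes no error at all in the position estimate. Theorem 3 shows that the resulting filter can nevertheless fail completely.

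**Theorem 3.** *In case (D), let $X$ be a standard Brownian motion, use the scores (5), and let $\delta=0$ and $\Delta\le1/2$. Let $m_t$ be the mean of the recentred hand-off filter, and let $\mathcal V$ be the closed Voronoi cell of its first leader. For any $N_1$, $N_2$, $T$ and $\lambda>0$,*

$$\Pr\Big\{\sup_{t\le T}\mathrm{dist}(m_t,\mathcal V)\ge\lambda\Big\}\le C\left(\frac{N_2\sqrt{\Delta\log(1/\Delta)}}{\lambda}\right)^{1/2},$$

*where $C$ depends only on $T$ and the model.*

**Remark 1.** Take a Brownian target on the line, nodes at $\pm1$, a standard normal prior and $g=\tanh$. Let $\delta=0$, $N_1=\infty$, $\Delta=N_2^{-3}$ and $N_2\to\infty$. Condition (N) holds because $\varphi$ and $g$ are strictly increasing and $\eta_t$ has a density. By Theorem 2, the bootstrap estimate converges uniformly to the posterior mean, which takes both signs. By Theorem 3, the recentred estimate stays within $o(1)$ of one half-line. Recentring is the only difference between the two filters.

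## IV. Stability Analysis and Proofs

Fix a horizon $T$. Constants $C$ may depend on $p$, $T$ and the model, but not on $N_1,N_2,\Delta,\delta$. Suprema over time include the intermediate measures $\hat\eta_{t-}$ and $\tilde\eta_t$. We write $\mathbb E_\tau$ for expectation given everything that precedes the hand-off sample at $\tau$.

We repeatedly use the following estimate. Suppose that $W_\tau$ is a function of that sample which changes by at most $c_\tau/N_2$ when one particle is changed, where $c_\tau$ is known beforehand. Reveal the particles one at a time. The resulting martingale has at most $N_2K_T$ nonzero increments, so the Burkholder–Davis–Gundy (BDG) inequality gives

$$\Big\|\sup_{t\le T}\Big|\sum_{\tau\le t}(W_\tau-\mathbb E_\tau W_\tau)\Big|\Big\|_p\le C\,\big\|\max_{\tau\le T} c_\tau\big\|_{2p}\sqrt{\frac{\|K_T\|_p}{N_2}} . \tag{7}$$

The same estimate holds for the local samples $S^{N_1}$, with $(N_1\Delta)^{-1/2}$ as the last factor.

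### A. Bootstrap Hand-Off Filter: the $\mathbb L_p$ Bound

The next two lemmas hold conditionally on the path of $X$. Their constants do not depend on that path, on the initial measure, or on the initial leader. The only property of $Y$ that they use is that it is a Brownian motion plus a drift bounded by $\|g\|$.

Let $\hat\gamma_t=\hat\gamma_t(1)\hat\eta_t$ be the unnormalized filter, which evolves by $Q$ between reviews and keeps its mass at each review. Since $d\hat\gamma_t(1)=\hat\gamma_t(1)\,\hat\eta_t(g)\cdot dY_t$, every moment of $\sup_{t\le T}\hat\gamma_t(1)^{\pm1}$ is bounded. The same is true of $\gamma$.

**Lemma 1.** *Let $S^{N_2}$ be applied at review times chosen by any non-anticipating rule, $K_T$ times in $[0,T]$. Put $e_p=(N_1\Delta)^{-1/2}+(\|K_T\|_p/N_2)^{1/2}$. For $p\ge2$, $t\le T$ and $\|h\|\le1$,*

$$\big\|[\hat\gamma_t-\gamma_t](h)\big\|_p\le Ce_p,\qquad\big\|[\hat\eta_t-\eta_t](h)\big\|_p\le Ce_{2p}.$$

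*For smooth $h$, both bounds hold with $\sup_{t\le T}$ inside the norm and a constant that also depends on $h$.*

*Proof:* Put $D_t=\hat\gamma_t-\gamma_t$. The mild form of the Zakai equation gives

$$D_t(h)=\int_0^tD_s(gM_{t-s}h)\cdot dY_s+\sum_{s\le t}\hat\gamma_s(1)\,[\hat\eta_s-\hat\eta_{s-}](M_{t-s}h),$$

where the sum is over review times. By (7), the sum has norm at most $Ce_p$. Let $F(t)$ be the supremum of $\|D_s(h)\|_p$ over $s\le t$ and $\|h\|\le1$, which is finite. The BDG and Minkowski inequalities give

$$F(t)^2\le Ce_p^2+C\int_0^tF(s)^2ds,$$

and Gronwall's lemma yields the first bound. The second follows from the Cauchy–Schwarz inequality and

$$[\hat\eta_t-\eta_t](h)=\frac{D_t(h)-\hat\eta_t(h)D_t(1)}{\gamma_t(1)}.$$

For smooth $h$, the process $D_t(h)$ is the sum of $\int_0^tD_s(\mathcal Ah)\,ds$, $\int_0^tD_s(gh)\cdot dY_s$ and the sampling martingales. The first bound, BDG and (7) control the suprema of these terms. ■

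The next lemma closes the feedback loop. Each hand-off increases a bounded score, either through its gain or through its sampling noise, and this limits the number of hand-offs.

**Lemma 2.** *In the setting of Theorem 1, put $w_a=\delta+a/\sqrt{N_2}$. If $N_1\Delta\ge1$ and $N_2w_a\ge1$, then $\|K_T\|_p\le C/w_a$ for every $p\ge2$.*

*Proof:* Let $j_t$ be a node index that changes only at hand-offs, where $j_\tau$ may depend on the past and on $\tilde\eta_\tau$. Consider

$$\sum_{\tau\le T}\big[\tilde\eta_\tau(u_{j_\tau})-\hat\eta_{\tau-}(u_{j_{\tau-}})\big]. \tag{8}$$

This equals $\hat\eta_T(u_{j_T})-\hat\eta_0(u_{j_0})$, minus the increments between reviews, minus the local sampling errors. By (2), the increments between reviews form an Itô process with bounded coefficients. By (7), the local errors have norm at most $C(N_1\Delta)^{-1/2}$. Hence (8) has $\mathbb L_p$ norm at most $C$.

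At a hand-off, let $\xi$ and $\xi'$ be the sampling errors $[\tilde\eta_\tau-\hat\eta_{\tau-}](u_j)$ for the new and the old leader, respectively. We make two choices of index.

* If $j_\tau=\ell_\tau$, the summand in (8) is $\Gamma_\tau+\xi$.
* If $j_\tau$ maximizes $\tilde\eta_\tau(u_j)$, the summand is at least $\max(\xi,\xi'-\Gamma_\tau)$, because the new leader maximizes $\hat\eta_{\tau-}(u_j)$. This is at least $\max(\xi,\xi')-\Gamma_\tau$.

Add twice the first sum to the second, and put $W_\tau=\Gamma_\tau+2\xi+\max(\xi,\xi')$. It follows that $\sum_{\tau\le T}W_\tau$ is bounded above by a variable with $\mathbb L_p$ norm at most $C$.

For centred i.i.d. variables $U_i$, symmetrization and Khintchine's inequality give

$$\mathbb E\Big|\frac1N\sum_{i\le N}U_i\Big|\ge\frac1{\sqrt8\,N}\,\mathbb E\Big(\sum_{i\le N} U_i^2\Big)^{1/2}\ge\frac{\mathbb E|U_1|}{\sqrt{8N}}.$$

The function $u_{\ell_\tau}-u_{\ell_{\tau-}}$ has mean $\Gamma_\tau$ under $\hat\eta_{\tau-}$ and modulus at least $a$ everywhere. Therefore

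$$\mathbb E_\tau W_\tau=\Gamma_\tau+\tfrac12\mathbb E_\tau|\xi-\xi'|\ge\Gamma_\tau+\frac{(a-\Gamma_\tau)^+}{6\sqrt{N_2}}\ge\frac{w_a}6 .$$

Applying (7) to $W_\tau$ gives $w_a\|K_T\|_p\le C+C\sqrt{\|K_T\|_p/N_2}$. The number $y=w_a\|K_T\|_p$ is finite because $K_T\le T/\Delta$. Since $N_2w_a\ge1$, it satisfies $y\le C+C\sqrt y$, and so it is bounded. ■

*Proof of Theorem 1:* Put $\varepsilon=(N_1\Delta)^{-1/2}+(N_2w_a)^{-1/2}$. We may assume $\varepsilon\le1$, since otherwise the bound is trivial. Lemmas 1 and 2 then show that the error accumulated over an interval of length at most one is at most $C\varepsilon$ in every $\mathbb L_p$.

Let $s_i=\min(i,t)$ and $\nu_i=\Phi_{s_{i-1},s_i}(\hat\eta_{s_{i-1}})$. Then

$$\hat\eta_t-\eta_t=\sum_{i=1}^{\lceil t\rceil}\big[\Phi_{s_i,t}(\hat\eta_{s_i})-\Phi_{s_i,t}(\nu_i)\big].$$

Omit the subscripts $s_i,t$ from $G,P,r$ and $\Phi$. Applied to $h$, the $i$th term equals

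$$\frac{[\hat\eta_{s_i}-\nu_i]\big(G\,(Ph-\Phi(\nu_i)(h))\big)}{\hat\eta_{s_i}(G)}.$$

It vanishes if $\beta(P)=0$. Otherwise, the functions $f_1=G/\|G\|$ and $f_2=f_1\,(Ph-\inf Ph)/\beta(P)$ take values in $[0,1]$, and the term has modulus at most

$$r\,\beta(P)\,\big(|[\hat\eta_{s_i}-\nu_i](f_1)|+|[\hat\eta_{s_i}-\nu_i](f_2)|\big).$$

Both functions depend only on the increments of $Y$ after $s_i$. Condition on these increments, on $X$, and on the history up to $s_{i-1}$. The bound for one interval then applies, so the last factor has $\mathbb L_{2p}$ norm at most $C\varepsilon$. The Cauchy–Schwarz inequality gives the stated bound.

In case (F), put

$$\Theta_j=\max_{x,y,x'}\frac{Q_{j,j+1}(x,x')}{Q_{j,j+1}(y,x')}.$$

Given $X$, these variables are independent. Also $Q_{j,j+1}(x,x')$ is $M_1(x,x')>0$ times an average of exponential weights over a bridge of $X'$. Jensen's inequality bounds its positive and negative moments, so $\mathbb E\{\Theta_j^n\mid X\}\le C_n$ for all $n$.

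If $t\ge i+1$ then $r_{i,t}\le\Theta_i$. For $t<i+1$, the same Jensen argument bounds the moments of $r_{i,t}$.

The kernel $P_{i,t}$ is the product of the Markov kernels $Q_{j,j+1}(x,x')G_{j+1,t}(x')/G_{j,t}(x)$, for $i\le j\le t-1$, and one final Markov kernel. The rows of the $j$th factor are comparable within the factor $\Theta_j^2$. Hence

$$\beta(P_{i,t})\le\prod_{i\le j\le t-1}(1-\Theta_j^{-2}).$$

Since $\mathbb E\{(1-\Theta_j^{-2})^n\mid X\}\le1-1/C_2$ for $n\ge1$, the norms $\|r_{i,t}\beta(P_{i,t})\|_{2p}$ decay geometrically in $t-i$. ■

### B. Bootstrap Hand-Off Filter: the Limit Law

A sampling error can throw the estimate back across the boundary, so hand-offs arrive in bursts. The following kernel on $[0,\infty)$ describes successive overshoots:

$$\Pi_{b,c}f(r)=\mathbb Ef\big(\max(b,c\zeta-r)\big).$$

**Lemma 3.** *Equation (6) has a unique solution. Its mean is positive if $b+c>0$, and $|\mu(b,c)-\mu(b,c')|\le2|c-c'|$. There is a $2$-Lipschitz function $\psi_{b,c}$ such that*

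$$\psi_{b,c}(r)-\Pi_{b,c}\psi_{b,c}(r)=r-\mu(b,c).$$

*Proof:* For $r,r'\ge0$,

$$|\max(b,c\zeta-r)-\max(b,c\zeta-r')|\le|r-r'|\,\mathbf 1\{\zeta>0\}.$$

So $\Pi_{b,c}$ contracts the Wasserstein distance $W_1$ by the factor $1/2$. Any invariant law is dominated by that of $b+c|\zeta|$ and thus has a finite mean. Existence and uniqueness follow. If $b+c>0$, the point mass at zero is not invariant, so $\mu>0$.

The distance $y$ between the invariant laws for $c$ and $c'$ satisfies $y\le y/2+|c-c'|$, which gives the Lipschitz bound on $\mu$. Finally, take $\psi_{b,c}=\sum_{n\ge0}(\Pi_{b,c}^n\mathrm{id}-\mu(b,c))$. Its $n$th term is $2^{-n}$-Lipschitz and has mean zero under the invariant law, so the series converges and has the stated properties. ■

*Proof of Theorem 2:* We first analyze a modified filter. It follows the rule (3), but omits $S^{N_2}$ after the first $k=\lfloor w^{-3/2}\rfloor$ hand-offs, and $K_t$ counts only the hand-offs that use $S^{N_2}$. Step 4 shows that the modification has no effect on $[0,T]$ with probability tending to one. Write $Z_t=\hat\eta_t(\varphi)$ and $\tilde Z_t=\tilde\eta_t(\varphi)$. Limits in Steps 1–4 are in probability.

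*Step 1: Consistency.* We have $k/N_2\le N_2^{-1/4}$ and $N_1\Delta\to\infty$. By Lemma 1, $\hat\gamma_t(1)\to\gamma_t(1)$ uniformly on $[0,T]$, and for smooth $f$,

$$\sup_{t\le T}|\hat\eta_t(f)-\eta_t(f)|\to0. \tag{9}$$

In case (D), let $U(x)=(1+|x|^2)^n$. Since $\mathcal AU\le CU$ and sampling is unbiased, $e^{-Ct}\hat\gamma_t(U)$ is a nonnegative local supermartingale for a suitable $C$. Thus $\sup_{t\le T}\hat\eta_t(U)=O_P(1)$, and likewise for $\eta$. Truncation extends (9) to continuous functions of polynomial growth.

The limit (9) also holds for bounded, jointly continuous functions $f_t(x)$ that depend on $Y$. To see this, pass to a subsequence along which (9) holds almost surely for a countable convergence-determining family. Then $\hat\eta_{t_n}\to\eta_t$ weakly whenever $t_n\to t$, which implies the claim.

*Step 2: The gains add up to local time.* After each review, $\ell_tZ_{t-}\ge-\delta$. By (9) and the continuity of $z$, it follows that $\inf_{t\le T}\ell_tz_t\ge-o_P(1)$. At a hand-off time this inequality holds with both signs. Therefore

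$$\sup_{t\le T}\big|\ell_tZ_t-|z_t|\big|\to0,\qquad\max_{\tau\le T}|z_\tau|\to0. \tag{10}$$

The occupation formula gives $\int\mathbf 1\{z_t=0\}\,d\langle z\rangle_t=0$. By (2) and (N), the zero set of $z$ is Lebesgue-null. Hence $\int_0^T|\ell_t-\mathrm{sgn}(z_t)|\,dt\to0$.

Let $dZ^c$ denote the evolution (2) between reviews. Then

$$\ell_tZ_t=|z_0|+\int_0^t\ell_s\,dZ^c_s+2\sum_{\tau\le t}|Z_{\tau-}|+\sum_{s\le t}\ell_s(Z_s-Z_{s-}).$$

The last sum is a martingale with predictable variation $O_P(k/N_2+1/(N_1\Delta))$, so it tends to zero by Lenglart's inequality. The coefficients of $dZ^c$ converge uniformly to those of $dz$, so the integral tends to $\int_0^t\mathrm{sgn}(z_s)\,dz_s$. We conclude that

$$2\sum_{\tau\le t}|Z_{\tau-}|\to L_t. \tag{11}$$

*Step 3: The overshoot recursion.* Let $\omega$ be the maximum of $|Z_{t-}-\tilde Z_{t-\Delta}|$ over review times $t\le T$, with $\tilde Z_0=z_0$. Fix $n\ge2$, and stop when the filter's $n$th absolute moment of $\varphi$ exceeds a large constant. Until then, each of these increments has $n$th moment at most $C(\Delta^{n/2}+N_1^{-n/2})\le C\Delta^{n/2}$. Step 1 and a union bound give $\omega=O_P(\Delta^{1/2-1/n})$. Taking $n$ large yields $\omega=o_P(w)$.

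Let $\tau_i$ be the $i$th hand-off time, and set

$$R_i=\frac{|Z_{\tau_i-}|}w,\qquad\zeta_i=-\frac{\ell_{\tau_i}(\tilde Z_{\tau_i}-Z_{\tau_i-})}w,\qquad R_i'=\max(b,\zeta_i-R_i).$$

Put $y_0=-\ell_{\tau_i}\tilde Z_{\tau_i}/w=\zeta_i-R_i$, and $y_n=-\ell_{\tau_i}Z_{(\tau_i+n\Delta)-}/w$ for $n\ge1$. Then $R_{i+1}=y_n$ for the first $n\ge1$ with $y_n>\delta/w$. Up to that index, the steps of $y$ have size at most $\omega/w$.

If $n=1$, then $R_{i+1}=\max(\delta/w,y_1)$. If $n>1$, then both $R_{i+1}$ and $\max(\delta/w,y_0)$ lie in $[\delta/w,(\delta+\omega)/w]$. In either case, for $\tau_{i+1}\le T$,

$$|R_{i+1}-R_i'|\le\omega/w+|\delta/w-b|=o_P(1). \tag{12}$$

Consider $N$ centred i.i.d. variables with variance $\sigma^2$ and third absolute moment $m_3$. Their sum divided by $\sqrt N$ is within $W_1$ distance $m_3/(\sigma^2\sqrt N)$ of $\sigma\zeta$ [17]. The distance is also at most $2\sigma$, and hence at most $2(m_3/\sqrt N)^{1/3}$. Now $1/(w\sqrt{N_2})\to1-b$. With $c_t=(1-b)\sigma_t$, Step 1 therefore gives

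$$\max_{i\le K_T}W_1\big(\text{conditional law of }\zeta_i,\ \mathcal N(0,c_{\tau_i}^2)\big)\to0. \tag{13}$$

*Step 4: Counting the hand-offs.* Write $\mu_t=\mu(b,c_t)$, and fix a partition of $[0,T]$. For a cell $(s,s']$, let $\psi=\psi_{b,c_s}$ and $\Pi=\Pi_{b,c_s}$, which are known at time $s$. For $\tau_i\in(s,s']$, Lemma 3 gives

$$R_i-\mu_s=\big[\psi(R_i)-\psi(R_i')\big]+\big[\psi(R_i')-\mathbb E_{\tau_i}\psi(R_i')\big]+\big[\mathbb E_{\tau_i}\psi(R_i')-\Pi\psi(R_i)\big].$$

Sum over the indices $i\le K_t$ in the cell and multiply by $w$. The following estimates are uniform in $t\le T$.

* The first bracket telescopes, with error $o_P(1)\,wK_T$ by (12). The boundary term is $o_P(1)$, because (9) and (10) imply $w\max_i(R_i+R_i')\to0$.
* The second bracket sums to a martingale with predictable variation $O_P(k)$. It contributes $O_P(w\sqrt k)=o_P(1)$.
* By (13), the third bracket has modulus at most $2|c_{\tau_i}-c_s|+o_P(1)$, uniformly in $i$.

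Also $|\mu_{\tau_i}-\mu_s|\le2|c_{\tau_i}-c_s|$. Since $c$ is continuous and the partition can be arbitrarily fine,

$$\sup_{t\le T}\ w\,\Big|\sum_{i\le K_t}(R_i-\mu_{\tau_i})\Big|=o_P(1)\,(1+wK_T). \tag{14}$$

By (N), $\sigma_t>0$ on the zero set of $z$, so $\mu_t>0$ there. Let $\kappa$ be half the minimum of $\mu$ on this set in $[0,T]$, or $\kappa=1$ if the set is empty. By (10), with probability tending to one, $\mu_{\tau_i}\ge\kappa$ for all $i\le K_T$. By (11), $w\sum_{i\le K_T}R_i=O_P(1)$. Thus (14) implies $wK_T=O_P(1)$.

Since $wk\to\infty$, we have $\Pr\{K_T=k\}\to0$, and the modification can be discarded. Now (11) and (14) give $2w\sum_{\tau\le t}\mu_\tau\to L_t$ for every $t$. The corresponding random measures converge weakly to the atomless measure $dL$. Integrating $F/(2\max(\mu,\kappa))$ against them shows that, for every continuous process $F$,

$$w\sum_{\tau\le t}F_\tau\to\int_0^tF_s\,d\Lambda_s. \tag{15}$$

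Together with (9), this proves (i).

*Step 5: Fluctuations.* Put $\bar h=h-\eta_t(h)$ and $H_s=Q_{s,t}\bar h$, so that $\eta_s(H_s)=0$. The quantity $\hat\gamma_s(H_s)$ is constant between reviews and vanishes at $s=0$. Hence

$$\hat\gamma_t(\bar h)=\sum_{\tau\le t}\hat\gamma_\tau(1)\,[\tilde\eta_\tau-\hat\eta_{\tau-}](H_\tau)+\sum_{s\le t}\hat\gamma_s(1)\,[\hat\eta_s-\tilde\eta_s](H_s).$$

Given the whole path $Y$, both sums are martingales in the successive particle draws. The second is $O_P((N_1\Delta)^{-1/2})$, which is negligible on the scale $(N_2w)^{-1/2}$.

After multiplication by $\sqrt{N_2w}$, the first has predictable variation

$$w\sum_{\tau\le t}\hat\gamma_\tau(1)^2\,\mathrm{Var}_{\hat\eta_{\tau-}}(H_\tau)\ \to\ \int_0^t\gamma_s(1)^2\eta_s(H_s^2)\,d\Lambda_s=\gamma_t(1)^2V_t(h).$$

Here we used Step 1, (15) and $\gamma_t(1)=\gamma_s(1)\eta_s(G_{s,t})$. Its increments have the predictable bound $2\hat\gamma_\tau(1)\|H_\tau\|\sqrt{w/N_2}$, which tends to zero uniformly in probability. This gives the conditional Lindeberg condition.

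Every subsequence has a further subsequence along which these two limits hold in conditional probability for almost every $Y$. The limiting variance is constant given $Y$, so the martingale central limit theorem [18, Cor. 3.1] applies. Dividing by $\hat\gamma_t(1)\to\gamma_t(1)$ proves (ii).

For the last assertion, let $\theta$ be the first zero of $z$ and take $h=\frac12\tanh\varphi$. By (N), $z$ has a nonvanishing diffusion coefficient near $\theta$. After a time change and an equivalent change of measure it is locally a Brownian motion, so $L_t>0$ for all $t>\theta$.

The integrand defining $V_t(h)$ is continuous in $(s,t)$. At $s=t=\theta$ it equals $\mathrm{Var}_{\eta_\theta}(h)$, which is positive by (N). Thus $V_t(h)>0$ for all $t$ slightly larger than $\theta$. Some rational $t$ therefore has $\Pr\{V_t(h)>0\}>0$. ■

*Proof of Corollary 1:* The upper bound is Theorem 1. For the lower bound, take $\Delta=N_2^{-2}$ and the pair $(t,h)$ supplied by Theorem 2. Here $\sqrt{N_2w}=N_2^{1/4}$, and Fatou's lemma gives

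$$\liminf N_2^{1/4}\big\|[\hat\eta_t-\eta_t](h)\big\|_p\ge\big\|\sqrt{V_t(h)}\,\zeta\big\|_p>0.\qquad\blacksquare$$

### C. Recentred Hand-Off Filter

Each recentred hand-off removes, on average, a fraction $1/N_2$ of the filter's variance, while the dynamics supply variance at a bounded rate. We show that this supply is too small for the estimate to cross a boundary.

*Proof of Theorem 3:* We may take $T$ to be an integer. Put $I_t=Y_t-\int_0^t\hat\eta_s(g)\,ds$. Since $g$ is bounded, Girsanov's theorem provides a measure $\hat{\mathbb P}$ under which $I$ is a Brownian motion on $[0,T]$. The conditional laws of the samples are unchanged. By the Cauchy–Schwarz inequality, $\Pr\{A\}^2\le C\,\hat{\mathbb P}\{A\}$ for events $A$ determined by time $T$. We work under $\hat{\mathbb P}$.

Let $v_t=\hat\eta_t(|x-m_t|^2)$ and $\Sigma_t=\mathrm{Cov}_{\hat\eta_t}(x,g)$. Recentring makes $m$ continuous. Between reviews, (2) and Itô's formula give

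$$dm_t=\Sigma_t\,dI_t,\qquad dv_t=(d_x-|\Sigma_t|^2)\,dt+\mathrm{Cov}_{\hat\eta_t}(|x-m_t|^2,g)\cdot dI_t . \tag{16}$$

The coefficients satisfy

$$|\Sigma_t|^2\le\|g\|^2v_t,\qquad|\Sigma_t|\le\mathrm{Lip}(g)\,v_t,\qquad|\mathrm{Cov}_{\hat\eta_t}(|x-m_t|^2,g)|\le2\|g\|v_t. \tag{17}$$

Sampling $N$ particles multiplies the expected variance by $1-1/N$, and translation does not change the variance. Hence $v_t+N_2^{-1}\sum_{\tau\le t}v_{\tau-}-d_xt$ is a local supermartingale, and it is bounded below on $[0,T]$. For $t\le T$, this gives

$$\hat{\mathbb E}\,v_t+\frac1{N_2}\hat{\mathbb E}\sum_{\tau\le t}v_{\tau-}\le v_0+d_xT. \tag{18}$$

In particular, $m$ is a square-integrable martingale and $\hat{\mathbb E}|m_{s+\Delta}-m_s|^2\le C\Delta$.

Consider one review interval $[s,s+\Delta)$, and put $\bar v=v_s+d_x\Delta$. By (16) and (17), $dv_t=d_x\,dt+v_t\,dU_t$ for an Itô process $U$ with bounded coefficients. Let $\mathcal E$ be the stochastic exponential of $U$, with $\mathcal E_s=1$. Then

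$$v_t=\mathcal E_t\Big(v_s+d_x\int_s^t\mathcal E_r^{-1}dr\Big).$$

Except with probability $Ce^{-1/(C\Delta)}$, the process $\mathcal E$ stays in $[1/2,2]$ throughout the interval. In that case $v_{(s+\Delta)-}\ge\bar v/4$. Until $\mathcal E$ leaves this range, $v_t\le4\bar v$, and so $|\Sigma_t|\le C\bar v$. Apply the exponential martingale inequality to $m$ stopped at the exit time, conditionally on the past at $s$. Outside an event of probability at most $C\Delta^4$, we obtain

$$|m_{s+\Delta}-m_s|\le C\,v_{(s+\Delta)-}\sqrt{\Delta\log(1/\Delta)}. \tag{19}$$

At a hand-off $\tau$, the old leader was a nearest node to $m_{\tau-\Delta}$. The scores (5) are affine, so $\Gamma_\tau\le C|m_\tau-m_{\tau-\Delta}|$. Combine (18) and (19), and use the Cauchy–Schwarz inequality on each of the $T/\Delta$ exceptional events:

$$\hat{\mathbb E}\sum_{\tau\le T}\Gamma_\tau\le CN_2\sqrt{\Delta\log(1/\Delta)}+C\Delta^{3/2}\le CN_2\sqrt{\Delta\log(1/\Delta)}. \tag{20}$$

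Define the convex function $F(x)=\max_ju_j(x)-u_{\ell_0}(x)$. It is nonnegative and vanishes exactly on $\mathcal V$. The process $u_{\ell_t}(m_t)-u_{\ell_0}(m_t)$ is a centred martingale plus $\sum_{\tau\le t}\Gamma_\tau$, and it equals $F(m_T)$ at the review time $T$. Thus $\hat{\mathbb E}F(m_T)$ is bounded by (20).

Since $F(m_t)$ is a nonnegative submartingale, Doob's inequality gives

$$\hat{\mathbb P}\Big\{\sup_{t\le T}F(m_t)\ge\lambda\Big\}\le\frac{CN_2\sqrt{\Delta\log(1/\Delta)}}{\lambda}.$$

The distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [19]. Hence $\mathrm{dist}(x,\mathcal V)\le CF(x)$. Returning to the original measure completes the proof. ■

## V. Discussion

Theorem 2 shows that the hand-off probability $q$ cannot be chosen independently of the message size. Without hysteresis, the fraction of reviews that produce a hand-off is of order $\Delta\sqrt{N_2}$. Substituting this value into the bound of [1], whose sum has $1/\Delta$ terms per unit time, gives a quantity that does not tend to zero. The actual error has order $N_2^{-1/4}$. This does not contradict the $N_2^{-1/2}$ rate of [1], [2], which holds for fixed $\Delta$ with a constant that depends on $\Delta$. A small $\Delta$ describes frequent reviews or, equivalently, a slow target with weak individual measurements.

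The cost in communication is larger still. Without hysteresis, the total number of particles transmitted is of order $N_2^{3/2}$, so the error decays only as the inverse sixth root of the traffic. A margin $\delta\ll N_2^{-1/2}$ leaves the limit law unchanged. A margin $\delta\gg N_2^{-1/2}$ reduces the error to order $(N_2\delta)^{-1/2}$ and the number of hand-offs to order $1/\delta$. Sampling noise thus acts as a built-in margin of size $N_2^{-1/2}$. Recentring removes this margin while retaining the loss of variance, which explains Theorem 3.

Our results have three limitations. First, the limit law is proved for two nodes and does not cover the crossover $\Delta\asymp w^2$. Second, for diffusions without hysteresis we obtain the order $N_2^{-1/4}$ in law and as an $\mathbb L_p$ lower bound, but the matching time-uniform upper bound only in case (F). Third, we have not treated likelihoods that change with the leader.

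## VI. Conclusions

We have analyzed the leader node particle filter when its own estimate triggers the hand-offs. Under frequent review, their number is determined by boundary local time and by the size of the compression error. Without hysteresis, the sharp weak sense rate is $N_2^{-1/4}$, and a fixed margin restores $N_2^{-1/2}$. A hand-off that preserves the position estimate exactly can confine that estimate to a single cell. A compression scheme must therefore be assessed together with the rule that triggers it.
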